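# Minimax Optimal Loss Bounds for Online Category Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online ranking of $k$ topics for documents in $\mathbb R^n$ of norm at most $B$ that can be ranked perfectly with margin $\gamma$. Crammer and Singer (2003) bounded the cumulative value of any ranking-loss with maximum $A$ by $2AD$, where $D=B^2/\gamma^2$. We replace the number $A$ by weights $\lambda_1,\lambda_2,\lambda_4,\dots$ that describe what the loss charges for errors of each size. Under the same margin assumption we give a deterministic prototype-based algorithm whose cumulative loss is at most

$$51\max_{D_M\ge0,\ \sum_M D_M\le D}\ \sum_M\lambda_M\,nk\ln\Big(1+\frac{D_M}{nk}\Big).$$

For $n\ge2k$ and $D\ge k$ this is optimal up to an absolute constant for every choice of weights, even among randomized algorithms. In particular, the minimax total number of misplaced topics is $\Theta\big(nk\log k\cdot\log(1+D/(nk\log k))\big)$, where the earlier theorem gives $kD$. Each update solves a convex program of polynomial size.

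## 1. Introduction

A topic-ranking system receives documents one at a time and orders a fixed list of topics for each of them. It is then told which topics were relevant. Consider a news story with twenty relevant topics. One ranking of it exchanges a single relevant topic with a non-relevant one, and another misplaces all twenty. The second error costs more, but it also reveals more about the target. This paper determines how much of the extra cost the extra information can repay.

Our point of departure is Theorem 2 of Crammer and Singer (2003). It states that their MMP algorithm has cumulative loss at most $2AD$ for any loss bounded by $A$. For the number of misordered pairs they sharpened the bound to $2(k-1)D$. Later work introduced updates based on constrained optimization and duality (Crammer and Singer, 2005; Shalev-Shwartz and Singer, 2007), Perceptrons for general and listwise losses (Jain et al., 2015; Chaudhuri and Tewari, 2015), and finite surrogate regret for structured prediction (Sakaue et al., 2024). On separable data these guarantees are polynomial in the inverse margin.

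The dependence on the margin becomes logarithmic if the dimension is allowed to enter. Halving over a net (Littlestone, 1988) makes $O(nk\log(1+D))$ imperfect predictions, and cutting-plane methods give efficient bounds of this kind (Maass and Turán, 1994). The resulting loss bound, $O(Ank\log(1+D))$, charges every error the maximal loss. Raman et al. (2023a,b) characterize which classes of rankers are learnable online. Work on online inverse optimization (Gollapudi et al., 2021; Oki and Sakaue, 2026) uses related geometry, but measures error in the hidden scores. We know of no earlier result that gives the optimal joint dependence on the loss, $n$, $k$ and $D$.

We prove such a result in Theorems 4 and 6. Up to a constant, our bound is never worse than either the Perceptron bound or the halving bound. For the number of misplaced topics it improves on the better of the two by a factor of order at least $k/\log k$. The remaining factor $\log k$ is necessary.

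The algorithm keeps ellipsoids for many subsets of the topics and forces all of them to share one center. With a single ellipsoid, our program is a hard-margin form of the Gaussian margin machine (Crammer et al., 2009), whose constraints come from confidence-weighted learning (Crammer et al., 2008). The comparison of two ellipsoids in Lemma 3 adapts the reasoning behind the method of inscribed ellipsoids (Tarasov et al., 1988; Khachiyan, 1990). The new ingredients are the coupling of subsets of all sizes through a common center, its analysis, and the matching lower bound.

Sections 2 and 3 set up the model and our description of losses. Section 4 presents the algorithms, and Sections 5 and 6 prove the upper and lower bounds. Sections 7 and 8 treat specific losses.

## 2. Problem Setting

Let $\mathcal Y=\{1,\dots,k\}$ with $k\ge2$. On round $t$ the learner receives $x^t\in\mathbb R^n$, outputs a ranking $R^t$ of $\mathcal Y$, and receives the set $y^t\subseteq\mathcal Y$ of relevant topics. The *error-set* of a ranking is

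$$E(y,R)=\{(r,s)\in y\times(\mathcal Y\setminus y):\ R\text{ places }s\text{ above }r\}.$$

Its elements are the *misordered* pairs, and the ranking is *perfect* if there are none. A ranking-loss $\ell(y,R)$ is non-negative and vanishes on perfect rankings. We write $\ell^t=\ell(y^t,R^t)$.

A vector of prototypes $W=(w_1,\dots,w_k)\in\mathbb R^{nk}$ ranks the topics by decreasing score $w_r\cdot x$, with ties broken by index. We call a sequence *$D$-separable* if there are $W^*$, $B$ and $\gamma>0$ with $B^2\|W^*\|^2/\gamma^2\le D$ such that, for all $t$,

$$\|x^t\|\le B,\qquad (w_r^*-w_s^*)\cdot x^t\ge\gamma\quad\text{for all } r\in y^t,\ s\notin y^t .$$

This is the hypothesis of Crammer and Singer, who normalize $\|W^*\|=1$. Throughout,

$$\Lambda(D)=nk\ln\Big(1+\frac D{nk}\Big)\le D .$$

## 3. Measuring Errors at Several Scales

A *scale* is a number $M\in\{1,2,4,\dots\}$ with $M\le k/2$. The *error at scale $M$* is

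$$e_M(y,R)=\frac1M\max\big\{|E(y,R)\cap(P\times Q)|:\ P\subseteq y,\ Q\subseteq\mathcal Y\setminus y,\ |P|,|Q|\le M\big\}.$$

Thus $0\le e_M\le M$, and $e_1$ is the indicator of an imperfect ranking.

**Definition 1 (Weights of a loss)** *Let $\lambda=(\lambda_M)$ be non-negative weights on the scales, not all zero, and put $\ell_\lambda=\max_M\lambda_Me_M$. A loss is* dominated *by $\lambda$ if $\ell(y,R)\le\ell_\lambda(y,R)$ for every $R$ and every feedback $y$ that can occur. The* value *of $\lambda$ is*

$$V(\lambda,D)=\max\Big\{\sum_M\lambda_M\Lambda(D_M):\ D_M\ge0,\ \sum_MD_M\le D\Big\}.$$

Every loss bounded by $A$ is dominated by $\lambda=(A,0,\dots,0)$, whose value is $A\Lambda(D)\le AD$. The definition therefore covers all the losses treated by Crammer and Singer. Section 7 shows that several common losses have weights of much smaller value.

## 4. A Family of Shared-Center Algorithms

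The family has one member for each $\lambda$ and $D$. In this section and the next, scales of weight zero are ignored.

**Subsets.** For each scale $M$ we fix a list $\mathcal S_M$ of $N$ subsets of $\mathcal Y$, with repetitions allowed. For a uniformly random member $S$, the events $\{r\in S\}$ must have probability $1/M$ and be four-wise independent. The standard polynomial construction (Joffe, 1974) provides such a list. Let $K$ be the least power of two with $K\ge k$, identify the topics with distinct elements of the field of order $K$, and fix a set $Z$ of $K/M$ field elements. The list consists of the sets $\{r:f(r)\in Z\}$ for the $N=K^4$ polynomials $f$ of degree at most three.

For $z\in\mathbb R^{nk}$, let $z_S\in\mathbb R^{n|S|}$ be its restriction to the topics in $S$. Each topic lies in a fraction $1/M$ of the list, so

$$\frac MN\sum_{S\in\mathcal S_M}\|z_S\|^2=\|z\|^2,\qquad \frac MN\sum_{S\in\mathcal S_M}n|S|=nk. \tag{1}$$

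**Objective.** Let $\beta>0$ solve

$$nk\sum_M[\lambda_M/\beta-1]_+=D, \tag{2}$$

where $[z]_+=\max\{z,0\}$, and put $v_M=\lambda_M/\beta$. The variables are the prototypes $W$ and, for every entry $S$ of every list, a separate positive definite matrix $\Sigma_S$ of order $n|S|$. Empty sets contribute nothing. Define

$$F=\|W\|^2+\sum_M\frac MN\sum_{S\in\mathcal S_M}\phi_{v_M}(\Sigma_S),\qquad \phi_v(\Sigma)=\operatorname{tr}(\Sigma-vI)-v\ln\det(\Sigma/v)\ge0 .$$

**Constraints.** Let $(r,s)$ be misordered on a document $x$. Separability implies $x\neq0$. Let $a\in\mathbb R^{nk}$ be the unit vector with $x/(\sqrt2\|x\|)$ in block $r$, its negative in block $s$, and zeros elsewhere. The pair generates the constraints

$$a\cdot W\ge\sqrt{a_S^\top\Sigma_Sa_S}\qquad\text{for every list entry }S\supseteq\{r,s\}. \tag{3}$$

Since $a\cdot W=a_S\cdot W_S$, each constraint says that an ellipsoid centered at $W_S$ lies in the halfspace defined by the pair. Figure 1 gives the algorithm.

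> **Initialize:** $W^1=0$, all $\Sigma_S=v_MI$, and no constraints.
>
> **Loop:** For $t=1,\dots,T$
> - Receive $x^t$ and output the ranking $R^t$ induced by $W^t$.
> - Receive $y^t$.
> - Add the constraints (3) for all pairs in $E(y^t,R^t)$.
> - Minimize $F$ under all constraints so far. Let $W^{t+1}$ be the resulting prototypes.
>
> *Figure 1: The shared-center algorithm.*

We show below that the constraints are feasible. The minimum is then attained, because $F$ has compact sublevel sets within the positive definite domain.

## 5. Analysis

We need two lemmas. The first shows that an error at scale $M$ is visible to many members of $\mathcal S_M$.

**Lemma 2** *At least a fraction $e_M(y,R)/(4M)$ of the entries of $\mathcal S_M$ contain a misordered pair.*

**Proof** Assume $e_M>0$, and let $P,Q$ attain the maximum in its definition. Let $X$ count the misordered pairs of $P\times Q$ that are contained in a random entry. Then $\mu=\mathbb EX=e_M/M\le1$. Each pair shares a topic with at most $2M$ other pairs. Four-wise independence therefore gives

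$$\mathbb EX^2\le\mu+(Me_M)(2M)M^{-3}+\mu^2\le4\mu .$$

By Cauchy–Schwarz, $\Pr[X>0]\ge\mu^2/\mathbb EX^2\ge\mu/4$. ∎

The second lemma builds an ellipsoid halfway between two given ones. Write $\|a\|_\Sigma=\sqrt{a^\top\Sigma a}$.

**Lemma 3** *Let $\Sigma,\Sigma'$ be positive definite, let $w,w'$ be vectors, and let $v>0$. Put $c=(w+w')/2$, $\delta=(w'-w)/2$ and $\bar\phi=(\phi_v(\Sigma)+\phi_v(\Sigma'))/2$. Call a positive definite matrix $\Sigma''$* compatible *if, for every $a$,*

$$a\cdot w\ge\|a\|_\Sigma\ \text{ and }\ a\cdot w'\ge\|a\|_{\Sigma'}\quad\Longrightarrow\quad a\cdot c\ge\|a\|_{\Sigma''}.$$

*(i) Some compatible matrix satisfies $\phi_v(\Sigma'')\le\bar\phi$.*

*(ii) If some $a_0\ne0$ satisfies $a_0\cdot w\le0$ and $a_0\cdot w'\ge\|a_0\|_{\Sigma'}$, then some compatible matrix satisfies*

$$\phi_v(\Sigma'')\le\bar\phi+\|\delta\|^2-v\ln(9/8).$$

**Proof** By simultaneous diagonalization, write $\Sigma=CC^\top$ and $\Sigma'=C\Delta^2C^\top$, where $C$ is invertible and $\Delta$ is diagonal with entries $\Delta_i>0$. Let

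$$\Sigma_1=C\Big(\frac{I+\Delta}2\Big)^2C^\top .$$

The triangle inequality gives $\|a\|_{\Sigma_1}\le(\|a\|_\Sigma+\|a\|_{\Sigma'})/2$, so $\Sigma_1$ is compatible. Moreover $\Sigma_1\preceq(\Sigma+\Sigma')/2$, and

$$\ln\det\Sigma_1-\frac{\ln\det\Sigma+\ln\det\Sigma'}2=\sum_i\ln\frac{(1+\Delta_i)^2}{4\Delta_i}.$$

Every term of the sum is non-negative, which proves (i). If some $\Delta_i\le1/2$, its term is at least $\ln(9/8)$, and $\Sigma_1$ also proves (ii).

Suppose now that all $\Delta_i>1/2$. Let $G=C\Delta C^\top$ and $\Sigma_2=G+\delta\delta^\top$. If $a$ satisfies the two premises of compatibility, then $a\cdot c\ge0$, and by Cauchy–Schwarz

$$a^\top\Sigma_2a\le\|a\|_\Sigma\|a\|_{\Sigma'}+(a\cdot\delta)^2\le(a\cdot w)(a\cdot w')+(a\cdot\delta)^2=(a\cdot c)^2 .$$

Hence $\Sigma_2$ is compatible. We have $G\preceq(\Sigma+\Sigma')/2$ and $\det G=\sqrt{\det\Sigma\det\Sigma'}$, so

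$$\phi_v(\Sigma_2)\le\bar\phi+\|\delta\|^2-v\ln(1+\delta^\top G^{-1}\delta).$$

Finally, $\Delta\preceq2\Delta^2$ gives $G\preceq2\Sigma'$, and the hypothesis of (ii) gives $a_0\cdot\delta\ge\|a_0\|_{\Sigma'}/2$. Therefore $\delta^\top G^{-1}\delta\ge(a_0\cdot\delta)^2/(a_0^\top Ga_0)\ge1/8$. ∎

**Theorem 4 (Loss bound)** *Run the shared-center algorithm with parameters $\lambda$ and $D$ on a $D$-separable sequence. Every loss dominated by $\lambda$ satisfies*

$$\sum_{t=1}^T\ell^t\le51\,V(\lambda,D).$$

**Proof** Let $F^t$ be the optimal value of the program before round $t$, so that $F^1=0$. We estimate $F^{T+1}$ in two ways.

*Upper estimate.* Let $u=(\sqrt2B/\gamma)W^*$. Then $\|u\|^2\le2D$, and $a\cdot u\ge1$ for every vector $a$ in (3). Consequently $W=u$ and $\Sigma_S=\min\{1,v_M\}I$ are feasible at all times. For this choice, $\phi_{v_M}(\Sigma_S)\le n|S|\,v_M[\ln v_M]_+$. By (1),

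$$F^{T+1}\le2D+nk\sum_Mv_M[\ln v_M]_+ .$$

Put $D_M=nk[v_M-1]_+$. These numbers sum to $D$ by (2), and $\Lambda(D_M)=nk[\ln v_M]_+$. The inequality $v-1\le v\ln v$ gives $D_M\le v_M\Lambda(D_M)$. Hence

$$F^{T+1}\le3\sum_Mv_M\Lambda(D_M)\le\frac{3V(\lambda,D)}\beta. \tag{4}$$

*Lower estimate.* Constraints are never removed, so $F^t$ is non-decreasing. Fix a round with $\ell^t>0$ and a scale $M$ with $\ell^t\le\lambda_Me_M$, where $e_M=e_M(y^t,R^t)$. Let $\mathcal H$ consist of the entries of $\mathcal S_M$ that contain a pair misordered on this round. Lemma 2 gives $M|\mathcal H|/N\ge e_M/4$.

We combine the optimal solutions before and after the round into a third solution. Its prototypes are $c=(W^t+W^{t+1})/2$. With $\delta=(W^{t+1}-W^t)/2$,

$$\|c\|^2=\frac{\|W^t\|^2+\|W^{t+1}\|^2}2-\|\delta\|^2 .$$

For each list entry $S$, apply Lemma 3 to $w=W^t_S$, $w'=W^{t+1}_S$ and the two optimal matrices. Use part (ii) for $S\in\mathcal H$, and part (i) for all other entries of all lists. Part (ii) applies with $a_0=a_S$, where $a$ is the vector of a misordered pair inside $S$. Indeed $a\cdot W^t\le0$ because the pair was misordered, and the new solution satisfies (3) for $a$.

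Both solutions satisfy the constraints present before round $t$. By compatibility, so does the third, and its objective value is therefore at least $F^t$. This gives

$$F^t\le\frac{F^t+F^{t+1}}2-\|\delta\|^2+\frac MN\sum_{S\in\mathcal H}\Big(\|\delta_S\|^2-v_M\ln\frac98\Big).$$

By (1), the terms containing $\delta$ have a non-positive sum. Since $\frac12\ln\frac98>\frac1{17}$, we obtain

$$F^{t+1}-F^t\ge\frac{v_Me_M}{17}\ge\frac{\ell^t}{17\beta}. \tag{5}$$

Summing (5) over the rounds and applying (4) completes the proof. ∎

The common center is what makes the bound tight. On each round, one scale uses the strong convexity of $\|W\|^2$, but the competitor pays for this term only once, whatever the number of scales.

**Computation.** In the variables $W$ and $L_S=\Sigma_S^{1/2}$, the constraints read $\|L_Sa_S\|\le a\cdot W$, and $\phi_v$ equals $\|L_S\|_F^2-2v\ln\det L_S$ plus a constant. The program is thus convex, and its size is polynomial in $n$, $k$ and $t$. It need not be solved exactly. If the learner predicts from a feasible point within $\varepsilon$ of the optimum, the same proof gives $F^{t+1}-F^t\ge v_Me_M/17-\varepsilon$. A positive $e_M$ is at least $1/M$, so the accuracy $\varepsilon=\min_Mv_M/(34M)$ costs only a factor of two.

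**Unknown margin.** Start with the guess $D=1/2$, which is the least possible value on a sequence that permits an error. Whenever the loss of the current run exceeds its bound, restart with the guess whose bound is twice that loss. An aborted run had a guess below the true $D$, so its loss is at most $51V(\lambda,D)+A$, where $A=\max\ell$. The losses of aborted runs at least double, so the total is at most $4(51V(\lambda,D)+A)$.

## 6. A Matching Lower Bound

We use random sequences that are drawn independently of the learner. A round has *type $M$* if, given the past and the current document, its feedback is equally likely to be either of two disjoint sets $P,Q$ of size $M$. For any ranking $R$, each of the $M^2$ pairs with one topic in each set is misordered under exactly one of the two feedbacks. Hence

$$e_M(P,R)+e_M(Q,R)\ge M, \tag{6}$$

and the expected value of $\ell_\lambda$ on such a round is at least $\lambda_MM/2$.

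**Lemma 5** *Let $n\ge2k$ and let $\kappa\le k$ be a power of two. Let $\mathcal U$ be a non-empty set of scales, each at most $\kappa/2$, and let $b_M\ge1$ be integers for $M\in\mathcal U$. Put $U^2=\kappa\sum_{M\in\mathcal U}4^{b_M}$. There is a random sequence that is always $3nU^2$-separable and has at least $n\kappa b_M/(4M)$ rounds of type $M$ for each $M\in\mathcal U$. On this sequence every learner satisfies*

$$\mathbb E\sum_t\ell_\lambda(y^t,R^t)\ge\frac{n\kappa}8\sum_{M\in\mathcal U}\lambda_Mb_M. \tag{7}$$

**Proof** We hide independent numbers in the Haar coefficients of the prototypes and reveal them by binary search, from fine scales to coarse ones.

*Prototypes.* For each $M\in\mathcal U$, partition $\{1,\dots,\kappa\}$ into consecutive blocks $I$ of size $2M$. Let $\psi_I\in\mathbb R^\kappa$ equal $1$ on the first half of $I$, $-1$ on the second half, and $0$ elsewhere. These vectors are mutually orthogonal. For $i=1,\dots,n-\kappa$ and each block $I$ of size $2M$, draw $\xi_{i,I}$ independently and uniformly from the $2^{b_M}$ odd integers in $(-2^{b_M},2^{b_M})$. Let $g_i=\sum_I\xi_{i,I}\psi_I$, so that $\|g_i\|\le U$. Writing $\mathbf e_r$ for a standard basis vector, set

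$$w_r^*=(g_{1,r},\dots,g_{n-\kappa,r},\,3U\mathbf e_r)\in\mathbb R^{n-\kappa}\times\mathbb R^\kappa\quad(r\le\kappa),\qquad w_r^*=0\quad(r>\kappa).$$

Then $\|W^*\|^2\le(n+8\kappa)U^2\le5nU^2$. For $o\in\mathbb R^\kappa$ with $\|o\|\le3U$, the document $x=(\mathbf e_i,o/(3U))$ has $\|x\|^2\le2$ and gives the first $\kappa$ topics the scores $g_i+o$.

*Documents.* For each $i$, visit the blocks in order of increasing size, and spend $b_M$ rounds on a block $I$ of size $2M$. In each round, let $\theta$ be the even integer that splits the remaining candidates for $\xi_{i,I}$ into equal halves. Let $p$ be the part of $g_i$ contributed by blocks smaller than $I$, which earlier feedback has determined. Present the document with

$$o=-p-\theta\psi_I+2H\mathbf 1_I,\qquad H=\sum_{M'\in\mathcal U,\ M'\ge M}2^{b_{M'}} .$$

The feedback is the first half of $I$ if $\xi_{i,I}>\theta$, and the second half otherwise. The document depends only on earlier feedback, so the round has type $M$. The number of such rounds is $(n-\kappa)\kappa b_M/(2M)\ge n\kappa b_M/(4M)$.

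*Norm.* Orthogonality gives $\|p+\theta\psi_I\|\le U$. Write $\kappa=2^z|I|$. The sum defining $H$ has at most $z+1$ terms, so Cauchy–Schwarz gives $H^2|I|\le(z+1)2^{-z}U^2\le U^2$. Thus $\|o\|\le3U$.

*Margin.* Topics outside $I$ have score at most $H$. A topic $r\in I$ has score

$$2H+c+(\xi_{i,I}-\theta)\psi_I(r).$$

Here $c$ comes from larger blocks, is constant on $I$, and satisfies $|c|\le H-2$. Since $|\xi_{i,I}-\theta|\ge1$, the relevant half of $I$ exceeds every other topic by at least $2$. The sequence is therefore separable with parameter $2\cdot5nU^2/4\le3nU^2$. Inequality (7) follows from (6). ∎

**Theorem 6 (Lower bound)** *Let $n\ge2k$ and $D\ge k$. For every $\lambda$ and every learner, possibly randomized, there is a $D$-separable sequence on which*

$$\mathbb E\sum_t\ell_\lambda(y^t,R^t)\ge\frac{V(\lambda,D)}{448}.$$

**Proof** It suffices to exhibit a random sequence with this expected loss.

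*Case $D\ge12nk$.* Let $(D_M)$ attain $V=V(\lambda,D)$. Write $V=V_1+V_2$, where $V_1$ collects the scales with $D_M\ge12nk$. Let $\kappa$ be the largest power of two not exceeding $k$, so that $\kappa>k/2$.

On the scales of $V_1$, if there are any, let $b_M\ge1$ be the largest integer with $3nk4^{b_M}\le D_M$. Then $3nU^2\le D$ and

$$\Lambda(D_M)\le nk\ln(1+12\cdot4^{b_M})\le4nkb_M .$$

By (7), the expected loss is at least $V_1/64$.

For $V_2$, let $q=\lfloor D/(12nk)\rfloor\ge1$. Take the $q$ scales of largest weight, or all scales if there are fewer, and let $\sigma$ be their total weight. With $b_M=1$ on these scales we have $3nU^2\le D$, and (7) gives expected loss at least $nk\sigma/16$. The numbers $D_M$ that appear in $V_2$ are each below $12nk$ and sum to less than $12nk(q+1)$. The $q+1$ largest weights sum to at most $2\sigma$. Since $\Lambda(D_M)\le D_M$, it follows that $V_2\le24nk\sigma$. The expected loss is thus at least $V_2/384$.

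The better of the two sequences gives $V/448$.

*Case $D<12nk$.* Let $M$ have the largest weight, so that $V\le\lambda_MD$.

If $D\ge24nM$, let $\kappa$ be the largest power of two with $12n\kappa\le D$. Then $2M\le\kappa<k$ and $n\kappa>D/24$. Lemma 5 with $\mathcal U=\{M\}$ and $b_M=1$ gives expected loss at least $\lambda_MD/192$.

If $D<24nM$, play $\min\{n,\lfloor D/M\rfloor\}\ge D/(24M)$ rounds. Let $x^t=\mathbf e_t$, and choose $y^t$ by a fair coin from two fixed disjoint sets of size $M$. The prototypes $w_r^*=\sum_{t:\,r\in y^t}\mathbf e_t$ have margin $1$ and $\|W^*\|^2\le D$. By (6), the expected loss is at least $\lambda_MD/48$. ∎

## 7. Ranking Losses

We now find weights for specific losses. Restricting $P\subseteq y$ and $Q\subseteq\mathcal Y\setminus y$ to random subsets of size at most $M$ shows that

$$Me_M\ge|E\cap(P\times Q)|\cdot\min\{1,M/|P|\}\cdot\min\{1,M/|Q|\}. \tag{8}$$

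**IsErr** indicates an imperfect ranking and equals $e_1$.

**ErrSetSize** is $|E|$. The largest scale $M$ exceeds $k/4$, and $|y|(k-|y|)\le k^2/4$. Hence (8) gives $Me_M\le|E|\le4Me_M$.

**Misplaced topics.** Let $h(y,R)$ be the least number of topics whose deletion makes $R$ perfect. If $R_q$ denotes the set of the top $q$ topics, then

$$h=\min_{0\le q\le k}|y\,\triangle\,R_q| .$$

Indeed, deleting $y\,\triangle\,R_q$ leaves a perfect ranking. Conversely, after an optimal deletion one can cut just below the last surviving relevant topic, or at $q=0$ if there is none. For every $m\ge1$,

$$\max_{M\le m}e_M\le\min\{m,h\}\le4\max_{M\le m}e_M. \tag{9}$$

The left inequality holds because $e_M\le M$ and each deleted topic meets at most $M$ pairs of $P\times Q$. For the right one, assume $h>0$ and let $d=|R_{|y|}\setminus y|$. Then $1\le d\le k/2$ and $h\le2d$, and some $d$ non-relevant topics all lie above some $d$ relevant ones. The largest scale $M\le\min\{m,d\}$ therefore has $e_M=M\ge\min\{m,h\}/4$.

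Taking $m=k$ shows that $h$ is equivalent to $\ell_\lambda$ with unit weights on all scales. By concavity, unit weights on $J$ scales have value $J\Lambda(D/J)$.

For the next two losses, suppose that every document has at least $m$ relevant topics, where $1\le m\le k/4$.

**maxF$_1$.** At cutoff $q$ we have $1-F_1(q)=|y\,\triangle\,R_q|/(|y|+q)$. Since $q\le|y|+|y\,\triangle\,R_q|$ and $h\le|y|$,

$$\frac h{3|y|}\le1-\max F_1\le\frac h{|y|}. \tag{10}$$

By (9), this loss is dominated by the weights $\lambda_M=4/m$ for $M\le m$.

For a matching lower bound, let $n\ge2k$ and $D\ge84k$. Take the sequences from the proof of Theorem 6 with $k-m$ topics, dimension $n'=n-1$, parameter $D'=D/84$, and weights $1/m$ on the scales $M\le m$. As constructed, they have $\|x\|^2\le2$, $\|W^*\|^2\le2D'$ and margin at least $1$. Their scores are at most $1+3\sqrt{D'/n'}$, because the scores in Lemma 5 are at most $4U$.

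Append a coordinate equal to $1$ to every document. Add $m$ topics that are always relevant, each with weight $2+3\sqrt{D'/n'}$ on the new coordinate. This adds at most $26D'$ to $\|W^*\|^2$, so the new sequence is $D$-separable. Inequality (6) still holds when the new topics are added to both feedbacks. On rounds of type $M\le m$ we have $|y|\le2m$, so (10) gives $1-\max F_1\ge e_M/(6m)$. The lower bound therefore carries over up to a constant.

**AvgP.** Let $\sigma=|y|$, and let $f_i$ count the non-relevant topics above the $i$th relevant one. The $f_i$ are non-decreasing, so Chebyshev's sum inequality gives

$$1-\mathrm{AvgP}=\frac1\sigma\sum_{i=1}^\sigma\frac{f_i}{i+f_i}\le\frac1\sigma\sum_{i=1}^\sigma\frac{\min\{f_i,\sigma\}}i\le\frac{1+\ln\sigma}{\sigma^2}\sum_{i=1}^\sigma\min\{f_i,\sigma\}.$$

The last sum counts the misordered pairs that involve the $\sigma$ highest non-relevant topics, or all of them if there are fewer. Let $M$ be the largest scale not exceeding $\sigma$, so that $M>\sigma/4$. By (8), the loss is at most $(1+\ln4M)e_M/M$. We may thus take $\lambda_M=(1+\ln4M)/M$ for $M>m/4$. These weights sum to $O(\log(2m)/m)$.

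Table 1 collects the consequences of Theorems 4 and 6.

| Loss | Crammer and Singer | Theorem 4 | Optimal |
|---|---|---|---|
| IsErr | $D$ | $\Lambda(D)$ | yes |
| ErrSetSize | $kD$ | $k\Lambda(D)$ | yes |
| Misplaced topics | $kD$ | $J_k\,\Lambda(D/J_k)$ | yes |
| $1-\max F_1$ | $D$ | $(J_m/m)\,\Lambda(D/J_m)$ | yes |
| $1-\mathrm{AvgP}$ | $D$ | $(J_m/m)\,\Lambda(D)$ | not claimed |

*Table 1: Cumulative losses up to absolute constants, with $J_m=\log_2(2m)$. The last two rows assume at least $m$ relevant topics per document. Optimality is proved for $n\ge2k$ and $D\ge k$, with $D\ge84k$ for $\max F_1$.*

## 8. Refined Analysis for Misplaced Topics

The minimax rate for $h$ has two regimes. When $D\le nk\log k$ it is of order $D$, and a suitable additive update already attains it with the original constant.

**Proposition 7** *Start from $W=0$. On each round choose a maximum matching in $E(y^t,R^t)$, and for each matched pair $(r,s)$ add $x^t$ to $w_r$ and subtract it from $w_s$. On a $D$-separable sequence, $\sum_th(y^t,R^t)\le2D$.*

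**Proof** By König's theorem the matching has $h$ pairs. Each update raises $W\cdot W^*$ by at least $\gamma h$. The pairs are disjoint and misordered, so the update raises $\|W\|^2$ by at most $2B^2h$. With $X=\sum_th(y^t,R^t)$, Cauchy–Schwarz gives $\gamma^2X^2\le2B^2\|W^*\|^2X$. ∎

This is the usual Perceptron argument, applied to a particular member of the MMP family. Every loss bounded by $A$ is at most $Ah$, so the proposition implies the bound $2AD$ for all such losses at once.

When $D\ge nk\log^2k$, the rate is of order $\Lambda(D)\log k$. The factor $\log k$ arises because the threshold between relevant and non-relevant scores may vary with the document. Suppose instead that relevant scores are always at least $\gamma/2$ and the others at most $-\gamma/2$. Each topic $r$, paired with a dummy topic of prototype zero, then forms a two-topic problem with parameter $D_r=4B^2\|w_r^*\|^2/\gamma^2$. Theorem 4 with restarts solves it with $O(1+n\ln(1+D_r/n))$ mistakes. Ranking the topics predicted to be relevant first gives $\sum_th=O(k+\Lambda(D))$ by concavity. For $n\ge2k$ and large $D$, ranking is therefore harder than classification with a fixed threshold by a factor of order $\log k$.

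## 9. Summary and Discussion

We replaced the bound $2AB^2/\gamma^2$ by a bound that divides the budget $B^2/\gamma^2$ among the scales at which a ranking can be wrong. The upper bound holds for all $n$, $k$ and $D$. For $n\ge2k$ and $D\ge k$, the minimax cumulative value of $\ell_\lambda$ lies between $V(\lambda,D)/448$ and $51V(\lambda,D)$ for every $\lambda$. The condition on $n$ is typical of text: the larger Reuters corpus used by Crammer and Singer has 102 topics and 9,325 selected features.

We have not determined the minimax rate for $n<2k$, nor whether the factor $\log m$ is necessary for average precision. The constants are not optimized, and for IsErr with $k\le D\le nk$ the original bound already has the right order. Our convex program is far more expensive than an additive update, and we report no experiments. It remains open whether the same rate can be attained at a cost per round close to that of MMP.
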